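# Clouds, conjunctions of possibility distributions and random sets: an exact characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clouds with two overlapping, non-nested cuts have been reported never to induce a 2-monotone lower probability. We show that this statement is false and replace it by a necessary and sufficient condition. For any cloud with a non-empty probability family, we give a formula for the lower probability of every event, and we show that both 2-monotonicity and ∞-monotonicity are equivalent to one inequality for each pair of cuts. More generally, we prove that the lower probability of a non-empty conjunction of $m\ge2$ possibility distributions is ∞-monotone as soon as it is $m$-monotone, and that the order $m$ cannot be lowered. These results hold on arbitrary spaces for finitely additive probabilities. The monotonicity results also hold for Borel probabilities on $\mathbb R^d$, when the distributions are continuous and one of them vanishes at infinity.

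**Keywords.** Clouds, possibility distributions, random sets, p-boxes, $k$-monotone capacities.

## 1 Introduction

The cost of working with a probability family depends largely on the monotonicity of its lower probability. Order two allows expectations to be bounded by Choquet integrals. On a finite space, infinite order provides a random set that can be sampled. It is therefore useful to know where each practical representation stands on this scale.

For Neumaier's clouds [8], the question was studied by Destercke, Dubois and Chojnacki [4]. On finite spaces, they show that comonotonic clouds are random sets. Their main result [4, Proposition 6] states that a cloud is not 2-monotone whenever a cut of its upper distribution and a cut of its lower distribution meet without being nested. The journal version [5, Proposition 4] also requires that these cuts do not cover the space, and leaves the remaining clouds aside. From this negative result, it is inferred in [4, Section 4.5] that every cloud is either ∞-monotone or not 2-monotone.

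We show by a four-point example that both versions of the proposition fail, and we then determine exactly which clouds are 2-monotone. The announced alternative does hold, for a different reason: it is the case $m=2$ of our main result, which says that an $m$-monotone conjunction of $m$ possibility distributions is ∞-monotone. Neither result requires a finite space.

Several other works are close to ours. Troffaes and Destercke [11] compute the lower probability of p-boxes on totally preordered spaces, and our formula extends theirs to non-comonotonic clouds. Miranda, Troffaes and Destercke [7] study when the conjunction of two possibility measures on a finite space is a possibility measure, and give a sufficient condition for 2-monotonicity. Frank, Király, Pap and Pritchard [6] recognize generalized polymatroids, hence 2-monotone families on finite spaces, in polynomial time. The idea of testing only pairs of constraints appears in their treatment of full-dimensional polyhedra. A matroid analogue of the finite case $m=2$ is the theorem of Bonin and de Mier [1], extended in [2], that matroids whose cyclic flats form a lattice of width at most two are transversal.

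Section 2 fixes the notation. Section 3 treats clouds, and Section 4 treats conjunctions of any number of distributions, ending with continuous models. The two longer proofs are in the appendix.

## 2 Preliminaries

Throughout, $X$ is a non-empty set. Except where Borel probabilities are mentioned, probabilities are finitely additive and defined on all subsets of $X$, as in Walley's theory [12]. For finite $X$, this is the setting of [4].

### 2.1 Possibility distributions and clouds

The *cuts* of a distribution $\pi:X\to[0,1]$ are the sets $\{\pi>\alpha\}$, and its probability family is
$$\mathcal P_\pi=\{P: P(\pi>\alpha)\ge1-\alpha\ \text{ for all }\alpha\in[0,1]\}.$$
The *conjunction* of $\pi_1,\dots,\pi_m$ is $\mathcal P=\mathcal P_{\pi_1}\cap\dots\cap\mathcal P_{\pi_m}$. **We always assume $\mathcal P\ne\emptyset$.** Its lower probability is $\underline P(E)=\inf_{P\in\mathcal P}P(E)$, which is monotone and superadditive.

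A *cloud* is a pair of maps $\delta\le\pi$ from $X$ to $[0,1]$. With $A_s=\{\pi>s\}$ and $B_t=\{\delta\ge t\}$, its family is defined by
$$P(A_s)\ge1-s,\qquad P(B_t^c)\ge t\qquad(s,t\in[0,1]).$$
It is thus the conjunction of $\pi$ and $1-\delta$ [4]. The cloud is *comonotonic* if there are no $x,y$ with $\delta(x)<\delta(y)$ and $\pi(x)>\pi(y)$.

### 2.2 Random sets and monotonicity

For $k\ge2$, $\underline P$ is *$k$-monotone* if for all events $E_1,\dots,E_k$,
$$\underline P\Big(\bigcup_jE_j\Big)\ge\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|+1}\,\underline P\Big(\bigcap_{j\in I}E_j\Big).$$
This implies the same property at lower orders. It is *∞-monotone* if it is $k$-monotone for all $k$.

A *finite random set* $\Gamma$ is given by positive masses, of sum one, on finitely many non-empty *focal sets*. Its belief function $Bel(E)=\Pr(\Gamma\subseteq E)$ is ∞-monotone and determines the masses [9]. We use two classical facts.

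- **(F1)** For each $E$ there is a probability $P\ge Bel$ with $P(E)=Bel(E)$. It suffices to put each mass on a point of its focal set, outside $E$ when possible.
- **(F2)** If $\underline P$ is 2-monotone, then for any finite algebra of events and any chain in it, some probability on the algebra dominates $\underline P$ and equals it on the chain [10].

### 2.3 Duality

For every event $E$ and $\varepsilon>0$, there are finitely many cuts $C_j=\{\pi_{i_j}>\alpha_j\}$, numbers $\lambda_j\ge0$ and a real $\lambda_0$ such that
$$\varphi:=\lambda_0+\sum_j\lambda_j1_{C_j}\le1_E,\qquad \lambda_0+\sum_j\lambda_j(1-\alpha_j)\ge\underline P(E)-\varepsilon.\tag{1}$$
This is the natural extension theorem [12, Chapter 3]. Indeed, the finitely additive probabilities form a compact set, so finitely many constraints already force $P(E)\ge\underline P(E)-\varepsilon$. Linear programming duality, on the finite algebra generated by $E$ and these cuts, then gives (1).

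## 3 Clouds

### 3.1 Overlapping cuts do not exclude a random set

**Example 1.** Let $0.1<e<0.9$ and consider the following cloud.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $\pi$ | 0.9 | $e$ | 1 | 1 |
| $\delta$ | 0 | 0.1 | 0.1 | 0 |

The cuts $A_{0.9}=\{x_3,x_4\}$ and $B_{0.1}=\{x_2,x_3\}$ meet, are not nested and do not cover $X$. The constraints reduce to
$$P(\{x_3,x_4\})\ge0.1,\qquad P(\{x_1,x_4\})\ge0.1,\qquad P(\{x_1,x_3,x_4\})\ge1-e.$$

Suppose $e\le0.8$. Give masses $0.1,\ 0.1,\ 0.8-e,\ e$ to $\{x_3,x_4\}$, $\{x_1,x_4\}$, $\{x_1,x_3,x_4\}$, $X$. The inequalities $P\ge Bel$ are equivalent to the three above. Hence $\underline P=Bel$ is ∞-monotone, contrary to [4, Proposition 6] and [5, Proposition 4].

Suppose $e>0.8$. The probability vectors $(\frac12,0,\frac12,0)$ and $(0,e,0,1-e)$ lie in the cloud. Hence $\underline P(\{x_4\})+\underline P(\{x_1,x_3,x_4\})=1-e<0.2$, and 2-monotonicity fails.

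The proof in [4] adds up the masses of the focal sets contained in the union of one cut and the complement of the other. It omits the diagonal focal sets at intermediate levels, here $\{x_1,x_3,x_4\}$. Since the cuts in Example 1 do not depend on $e$, no condition on the cuts as sets can characterize 2-monotonicity. The levels must be taken into account.

### 3.2 The lower probability of a cloud

For $s,t\in[0,1]$ let $W(s,t)=A_s\cap B_t^c$, so that $\underline P(W(s,t))\ge t-s$. When $s<t$, we call $W(s,t)$ a *window* of *length* $t-s$. Windows are non-empty, and
$$W(s,t)\cap W(s',t')=W(\max(s,s'),\min(t,t')).$$
Disjoint windows therefore have disjoint level intervals $(s,t)$.

**Proposition 1.** *Let $\delta,\pi:X\to[0,1]$ satisfy $\mathcal P_\pi\cap\mathcal P_{1-\delta}\neq\emptyset$; the inequality $\delta\le\pi$ is not required. For every event $E$, $\underline P(E)$ is the supremum of the total lengths of finite families of pairwise disjoint windows contained in $E$.*

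*Proof of proposition 1.* By superadditivity, each such total length is at most $\underline P(E)$. Conversely, (1) provides non-decreasing step functions $f,h$ on $[0,1]$ with
$$f(\pi)-h(\delta)\le1_E,\qquad\int_0^1(f-h)\ge\underline P(E)-\varepsilon.$$
We use the standard rounding at a random threshold. Replacing $f,h$ by $\lfloor f+\theta\rfloor,\lfloor h+\theta\rfloor$ preserves the first inequality. It also preserves the integral on average over $\theta\in[0,1)$. So we may assume that $f$ and $h$ are integer-valued.

For $j\in\mathbb Z$ put $s_j=\inf\{r:f(r)\ge j\}$ and $t_j=\inf\{r:h(r)\ge j\}$, with $\inf\emptyset=1$. Then $\int_0^1(f-h)=\sum_j(t_j-s_j)$, a finite sum. On $W(s_j,t_j)$ we have $f(\pi)\ge j$ and $h(\delta)\le j-1$, so this set lies in $E$. A point common to two of these sets would give $f(\pi)-h(\delta)\ge2$, so they are disjoint. Keeping the indices with $s_j<t_j$ gives windows of total length at least $\underline P(E)-\varepsilon$. □

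### 3.3 Characterizing 2-monotone clouds

**Proposition 2.** *Under the assumptions of Proposition 1, the following are equivalent:*

1. *$\underline P$ is 2-monotone;*
2. *$\underline P$ is ∞-monotone;*
3. *for all $s,t\in[0,1]$,*
$$\underline P(A_s\cap B_t^c)+\underline P(A_s\cup B_t^c)\ge1-s+t.\tag{2}$$

*Proof of proposition 2.* The equivalence of 1 and 2 is the case $m=2$ of Proposition 4, whose proof does not use the present statement. Clearly 1 implies 3.

Assume 3. Take a family of disjoint windows in $E$ and another in $F$, with $k\ge1$ windows in all. Sort their lower levels as $s_1\le\dots\le s_k$ and, separately, their upper levels as $t_1\le\dots\le t_k$. Their total length is $\sum_i(t_i-s_i)$. Let
$$a(x)=\#\{i:s_i<\pi(x)\},\qquad b(x)=\#\{i:t_i\le\delta(x)\}.$$
Summing $1_{A_s}-1_{B_t}\le1_{W(s,t)}$ over the windows gives $a-b\le1_E+1_F$. For $1\le i<k$ put
$$V_i=A_{s_{i+1}}\cap B_{t_i}^c,\qquad U_i=A_{s_{i+1}}\cup B_{t_i}^c.$$

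On $V_i$ we have $a\ge i+1$ and $b\le i-1$. Thus $V_i\subseteq E\cap F$. The $V_i$ are also disjoint, since $a-b\le 2$. Hence
$$\underline P(E\cap F)\ge\sum_i\underline P(V_i).$$

Next let $x\in W(s_1,t_k)\cap\bigcap_iU_i$, so that $a(x)\ge1$ and $b(x)\le k-1$. If $a(x)\le b(x)$, then $x\notin U_{a(x)}$, a contradiction. So $a(x)>b(x)$ and $x\in E\cup F$. Hence
$$\underline P(E\cup F)\ge t_k-s_1-\sum_i\big(1-\underline P(U_i)\big).$$

Adding the two bounds and using (2),
$$\underline P(E\cap F)+\underline P(E\cup F)\ge t_k-s_1+\sum_{i<k}(t_i-s_{i+1})=\sum_{i\le k}(t_i-s_i).$$
By Proposition 1, the supremum of the right-hand side is $\underline P(E)+\underline P(F)$. □

**Remark 1.** Inequality (2) is automatic when $A_s$ and $B_t$ are nested, are disjoint or cover $X$. The clouds left aside in [5] are therefore ∞-monotone, as asserted for disjoint cuts in [4, Remark 1].

In the remaining case, $W(s,t)\neq\emptyset$, and $t\le s$ if $\delta\le\pi$. For a cloud, (2) then involves at most five windows.

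- *Two windows suffice for the first term.* A window $W(u,v)\subseteq W(s,t)$ equals $W(s,\min(v,t))$ if $u\le s$, and $W(u,t)$ otherwise. Windows of the same type are nested, so a disjoint family has at most one of each type.
- *Three windows suffice for the second term.* Those with $v\le t$ can be replaced by $W(0,v^*)$, where $v^*$ is their largest upper level. This does not change their intersection with any other window of the family. Those with $u\ge s$ can be replaced by one window $W(u^*,1)$ in the same way. All others contain $W(s,t)$, so there is at most one of them.

The next statement is a valid substitute for [4, Proposition 6].

**Proposition 3.** *Let $(\delta,\pi)$ be a cloud with a non-empty family, and suppose $\delta(x)<\delta(y)\le\pi(y)<\pi(x)$. Put $N(y)=\{z:\delta(z)<\delta(y),\ \pi(z)>\pi(y)\}$. If*
$$\underline P(N(y))<\kappa:=\min\big(\delta(y)-\delta(x),\ \pi(x)-\pi(y)\big),$$
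*then $\underline P$ is not 2-monotone.*

*Proof of proposition 3.* Take $s=\pi(y)$ and $t=\delta(y)$, so that $N(y)=A_s\cap B_t^c$. A window $W(u,v)\subseteq A_s\cup B_t^c$ avoids $y$, so either $v\le t$ or $u\ge s$, and not both. In a disjoint family, at most one window contains $x$. So either all windows of the first kind have $v\le\delta(x)$, or all those of the second kind have $u\ge\pi(x)$. The total length is thus at most $1-s+t-\kappa$. By Proposition 1, (2) fails. □

## 4 Conjunctions of possibility distributions

Combining several sources, each giving a possibility distribution or a cloud, leads to a conjunction of $m$ distributions.

### 4.1 Order $m$ implies infinite order

For a finite family $\mathcal S$ of cuts, let $\mathcal L(\mathcal S)$ consist of $\emptyset$, $X$ and all intersections of members of $\mathcal S$. The following lemma uses Möbius inversion on this lattice, in the spirit of the Mason–Ingleton criterion recalled in [1]. It selects a joint mass assignment of the kind considered by Chateauneuf [3].

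**Lemma 1.** *Let $m\ge2$, and let $\underline P$ be an $m$-monotone lower probability of a conjunction of $m$ distributions. There is a unique finite random set $\Gamma_{\mathcal S}$ with focal sets in $\mathcal L(\mathcal S)$ whose belief function $Bel_{\mathcal S}$ equals $\underline P$ on $\mathcal L(\mathcal S)$.*

*Proof of lemma 1.* The equations $\sum_{R'\subseteq R}\mu(R')=\underline P(R)$, for $R,R'\in\mathcal L(\mathcal S)$, determine real masses of sum one with $\mu(\emptyset)=0$. Fix $R\ne\emptyset$. Let $C_i$ be the largest cut of $\pi_i$ in $\mathcal S$ that does not contain $R$, or $\emptyset$ if there is none. The members of $\mathcal L(\mathcal S)$ strictly inside $R$ are exactly those contained in some $R\cap C_i$. Inclusion–exclusion gives
$$\mu(R)=\sum_{I\subseteq\{1,\dots,m\}}(-1)^{|I|}\,\underline P\Big(R\cap\bigcap_{i\in I}C_i\Big).\tag{3}$$
By $m$-monotonicity, this is at least $\underline P(R)-\underline P(R\cap\bigcup_iC_i)\ge0$. □

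Our main result is that these random sets recover $\underline P$ on all events.

**Proposition 4.** *Let $m\ge2$, and let $\underline P$ be the lower probability of a non-empty conjunction of $m$ possibility distributions on any set $X$. If $\underline P$ is $m$-monotone, then it is ∞-monotone, and*
$$\underline P(E)=\sup_{\mathcal S}Bel_{\mathcal S}(E)\quad\text{for all }E\subseteq X.$$
*If moreover $X$ has $n$ elements, then $\underline P$ is the belief function with masses (3), where $\mathcal S$ is the family of all cuts. It has at most $m(n-1)+1$ focal sets.*

The proof is given in the appendix. In particular, a 2-monotone cloud on $n$ points is a random set with at most $2n-1$ focal sets.

### 4.2 The order $m$ is optimal

Example 1 with $e>0.8$ shows that the hypothesis of Proposition 4 cannot be dropped when $m=2$. For larger $m$, it cannot be weakened by one order.

**Proposition 5.** *For every $m\ge3$, some conjunction of $m$ possibility distributions on $m$ points is $(m-1)$-monotone but not $m$-monotone. For even $m$, it is a conjunction of $m/2$ comonotonic clouds.*

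*Proof of proposition 5.* Let $\gamma=1/(m-1)\le1/2$. Let $\pi_i$ equal $1-\gamma$ at $x_i$ and $1$ elsewhere. The constraints are $P(\{x_i\})\le1-\gamma$. Hence $\underline P(X\setminus\{x_i\})=\gamma$. Moreover $\underline P(E)=0$ when $E$ omits two points, since one may put mass $1/2$ on each of them. The signed masses of $\underline P$ are therefore $\gamma$ on each $X\setminus\{x_i\}$ and $-\gamma$ on $X$.

The difference between the two sides of the $k$-monotonicity inequality is the total mass of the sets contained in $\bigcup_jE_j$ but in no $E_j$. If $X$ is not one of these sets, the total is non-negative. If it is, each $E_j$ contains at most one set $X\setminus\{x_i\}$, so the total is at least $(m-k-1)\gamma$. This is non-negative for $k\le m-1$. For $k=m$ and $E_j=X\setminus\{x_j\}$, the total is $-\gamma$.

Finally, each pair $(1-\pi_{2j},\pi_{2j-1})$ is a comonotonic cloud. □

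### 4.3 A note on continuous clouds

On $\mathbb R^d$, one usually keeps only the countably additive Borel probabilities satisfying the constraints. Let $\underline P^\sigma$ be their lower envelope on Borel sets.

**Proposition 6.** *Let $\pi_1,\dots,\pi_m$ be continuous on $\mathbb R^d$ with a non-empty conjunction, and let $\pi_1$ vanish at infinity. Then $\underline P^\sigma=\underline P$ on open sets. For each $k\ge2$, $\underline P^\sigma$ is $k$-monotone if and only if $\underline P$ is.*

The proof is given in the appendix. Under these assumptions, the implication from order $m$ to infinite order holds for $\underline P^\sigma$. So does Proposition 2, since the events in (2) are open.

For continuous clouds with a common mode, the distinction proposed in [4] turns out to be exact.

**Proposition 7.** *Let $\delta\le\pi$ be continuous on $\mathbb R^d$, with $\pi(c)=1$ and $\pi$ vanishing at infinity. Suppose both are non-increasing along every ray from $c$. If the cloud is comonotonic, $\underline P^\sigma$ is ∞-monotone. Otherwise it is not 2-monotone.*

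*Proof of proposition 7.* On any ray, map $\alpha\in(0,1]$ to the first point where $\pi=\alpha$. The image of Lebesgue measure makes $\pi$ uniformly distributed, and it belongs to the cloud because $\delta\le\pi$. The ray through $y$ avoids $N(y)$, so $\underline P(N(y))=0$ for every $y$.

If the cloud is not comonotonic, Proposition 3 applies. If it is comonotonic, $A_s$ and $B_t$ are always nested, and Proposition 2 applies. Proposition 6 transfers both conclusions to $\underline P^\sigma$. □

## 5 Conclusions

Overlapping cuts do not by themselves prevent a cloud from being a random set. What decides the matter is the numerical condition (2), whose terms are given by Proposition 1. The alternative between ∞-monotonicity and the failure of 2-monotonicity is the first case of a general rule: for a non-empty conjunction of $m\ge2$ possibility distributions, order $m$ implies every higher order, and no smaller order does so in general.

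Two questions remain. We have no analogue of Proposition 1 for three or more distributions. We also do not know whether the monotonicity results hold for countably additive probabilities when the distributions are merely measurable.

## Appendix

Proposition 4 rests on the following approximation lemma.

**Lemma 2.** *Under the assumptions of Lemma 1, let $E\subseteq X$ and $\varepsilon>0$. There is a finite family $\mathcal S_0$ of cuts with the following property. For every finite family of cuts $\mathcal T\supseteq\mathcal S_0$, there is an event $G$, determined by $\Gamma=\Gamma_{\mathcal T}$, such that*

- *(a) $\Pr(G)\le\underline P(E)+\varepsilon$;*
- *(b) $\Pr(\Gamma\subseteq R\text{ and not }G)\le\varepsilon$ for every $R\in\mathcal L(\mathcal T)$ with $R\subseteq E$.*

*Proof of lemma 2.* We first note that if $K_1,\dots,K_r$ are disjoint subsets of $E$ and $R\subseteq E$, then
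$$\underline P(R)-\sum_j\underline P(R\cap K_j)\le\underline P(E)-\sum_j\underline P(K_j).\tag{4}$$
Indeed, add the $K_j$ to $R$ one at a time. By 2-monotonicity, step $j$ increases $\underline P$ by at least $\underline P(K_j)-\underline P(R\cap K_j)$.

**The case $m=2$.** Apply Proposition 1 with $\pi=\pi_1$ and $\delta=1-\pi_2$. It gives disjoint windows $K_j\subseteq E$ with $\sum_j\underline P(K_j)\ge\underline P(E)-\varepsilon$. Let $\mathcal S_0$ consist of their defining cuts, and let $G$ be the event that $\Gamma$ lies in some $K_j$. Then $\Pr(G)=\sum_j\underline P(K_j)\le\underline P(E)$. The probability in (b) is the left-hand side of (4), so it is at most $\varepsilon$.

**The case $m\ge3$.** Let $\eta>0$ and $\tau=1/(2m)$. Take $\varphi$ as in (1) with error $\eta$. Let $\mathcal S_0$ be its family of cuts, and $\mathcal A$ the finite algebra generated by $E$ and $\mathcal S_0$. Write $\varphi=\varphi_1+\dots+\varphi_m$, where $\varphi_i$ collects the terms coming from $\pi_i$ and $\lambda_0$ is included in $\varphi_1$. Each level set $\{\varphi_i\ge r\}$ is $\emptyset$, $X$ or a member of $\mathcal S_0$.

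*Step 1: slicing $E$ along one distribution.* For a finite partition $\mathcal H\subseteq\mathcal A$ of $X$, put
$$d_{\mathcal H}(F)=\underline P(F)-\sum_{H\in\mathcal H}\underline P(F\cap H).$$
By (F2), choose a probability $P_i\ge\underline P$ on $\mathcal A$ that equals $\underline P$ on $E$ and on all sets $E\cap\{\varphi_i<r\}$. The function $\sigma_i=P_i-\underline P$ is non-negative and submodular. Since $\underline P(C_j)\ge1-\alpha_j$, (1) gives
$$\int(1_E-\varphi)\,dP_i+\sum_j\lambda_j\sigma_i(C_j)\le\eta,\tag{5}$$
and all terms on the left are non-negative. The cuts of $\pi_i$ are nested, so (5) yields $\int_{\mathbb R}\sigma_i(\{\varphi_i\ge r\})\,dr\le\eta$. By averaging, there is an offset $\theta_i$ such that
$$\sum_{r\in\theta_i+\tau\mathbb Z}\sigma_i(\{\varphi_i\ge r\})\le\eta/\tau.$$

Let $\mathcal H_i$ be the partition into the non-empty slabs $H=\{r\le\varphi_i<r+\tau\}$, for $r\in\theta_i+\tau\mathbb Z$. The set $E\cap H$ is the intersection of $\{\varphi_i\ge r\}$ with $E\cap\{\varphi_i<r+\tau\}$, at which $\sigma_i$ vanishes. Submodularity and non-negativity give $\sigma_i(E\cap H)\le\sigma_i(\{\varphi_i\ge r\})$. Hence
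$$d_{\mathcal H_i}(E)=\sum_{H\in\mathcal H_i}\sigma_i(E\cap H)\le\eta/\tau.$$

*Step 2: slicing along all distributions.* We claim that $d_{\mathcal H}$ is superadditive on $\mathcal A$. For distinct atoms $a,b$ of $\mathcal A$ outside $F\in\mathcal A$, let
$$\Delta(F)=\underline P(F\cup a\cup b)-\underline P(F\cup a)-\underline P(F\cup b)+\underline P(F).$$
This is non-negative by 2-monotonicity. It is also non-decreasing in $F$: for a further atom $c$, apply 3-monotonicity to $F\cup a\cup b$, $F\cup a\cup c$ and $F\cup b\cup c$.

The same second difference for $d_{\mathcal H}$ equals $\Delta(F)$ if $a,b$ lie in different blocks. It equals $\Delta(F)-\Delta(F\cap H)$ if both lie in the block $H$. In both cases it is non-negative. So $d_{\mathcal H}$ is supermodular, and $d_{\mathcal H}(\emptyset)=0$ proves the claim.

For the common refinement of two partitions, it follows that
$$d_{\mathcal H\wedge\mathcal H'}(E)=d_{\mathcal H}(E)+\sum_{H\in\mathcal H}d_{\mathcal H'}(E\cap H)\le d_{\mathcal H}(E)+d_{\mathcal H'}(E).$$
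For $y$ in the grid $\theta+\tau\mathbb Z^m$, define
$$K_y=\bigcap_i\{y_i\le\varphi_i<y_i+\tau\},\qquad O_y=\bigcap_i\{\varphi_i\ge y_i\}=\bigcup_{z\ge y}K_z.$$
Then $O_y\in\mathcal L(\mathcal S_0)$. Refining the $m$ partitions $\mathcal H_i$ successively gives
$$\underline P(E)-\sum_y\underline P(E\cap K_y)\le m\eta/\tau=2m^2\eta.$$

Call $y$ *good* if $\sum_iy_i>0$. In that case $\varphi>0$ on $O_y$, so $K_y\subseteq O_y\subseteq E$. Only finitely many good $y$ have $O_y\neq\emptyset$. On the other cells $\varphi<1/2$, so by (5) their terms add up to at most $P_1(E\cap\{\varphi<1/2\})\le2\eta$. Therefore
$$\underline P(E)-\sum_{y\text{ good}}\underline P(K_y)\le\eta':=(2m^2+2)\eta.\tag{6}$$

*Step 3: property (b).* Let $Y$ be the grid point with $Y_i\le\min_\Gamma\varphi_i<Y_i+\tau$ for all $i$. Thus $\Gamma\subseteq O_y$ if and only if $Y\ge y$. Let $G$ be the event that $Y$ is good. For $R\in\mathcal L(\mathcal T)$, inclusion–exclusion, $m$-monotonicity and superadditivity give in turn
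$$\begin{aligned}\Pr(\Gamma\subseteq R,\ Y=y)&=\sum_{I\subseteq\{1,\dots,m\}}(-1)^{|I|}\,\underline P(R\cap O_{y+\tau1_I})\\&\ge\underline P(R\cap O_y)-\underline P\big(R\cap(O_y\setminus K_y)\big)\\&\ge\underline P(R\cap K_y).\end{aligned}\tag{7}$$
If $R\subseteq E$, the probability in (b) is thus at most $\underline P(R)-\sum_{y\text{ good}}\underline P(R\cap K_y)$. By (4) and (6), this is at most $\eta'$.

*Step 4: property (a).* Put $\rho(y)=\Pr(Y=y)-\underline P(K_y)$. This is non-negative by (7) with $R=X$. Hence
$$\rho(y)\le\sum_{z\ge y}\rho(z)=\underline P(O_y)-\sum_{z\ge y}\underline P(K_z).\tag{8}$$
Divide the good points into $(2m)^m$ classes according to their residues modulo $\mathbb Z^m$. Two distinct points $y,y'$ of one class differ by at least $1$ in some coordinate. On $O_y\cap O_{y'}$ we would then have $\varphi>1$, so this intersection is empty.

Fix a class. Its sets $O_y$, together with the good cells outside them, are disjoint subsets of $E$. Every cell indexed by some $z\ge y$ is good when $y$ is. Summing (8) over the class and using superadditivity, we obtain
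$$\sum_{y\text{ in the class}}\rho(y)\le\underline P(E)-\sum_{z\text{ good}}\underline P(K_z)\le\eta'.$$
Consequently
$$\Pr(G)=\sum_{y\text{ good}}\big(\underline P(K_y)+\rho(y)\big)\le\underline P(E)+(2m)^m\eta'.$$
It remains to choose $\eta$ so that $(2m)^m\eta'\le\varepsilon$. □

*Proof of proposition 4.* Fix $E$ and a finite family $\mathcal S$ of cuts. Given $\varepsilon>0$, apply Lemma 2 with $\mathcal T=\mathcal S\cup\mathcal S_0$. Let $\widehat\Gamma$ be the smallest member of $\mathcal L(\mathcal S)$ containing $\Gamma=\Gamma_{\mathcal T}$. For $R\in\mathcal L(\mathcal S)$,
$$\Pr(\widehat\Gamma\subseteq R)=\Pr(\Gamma\subseteq R)=\underline P(R).$$
By the uniqueness in Lemma 1, $\widehat\Gamma$ has the law of $\Gamma_{\mathcal S}$. Hence
$$Bel_{\mathcal S}(E)=\Pr\big(\Gamma\subseteq R\subseteq E\text{ for some }R\in\mathcal L(\mathcal S)\big)\le\underline P(E)+\varepsilon+|\mathcal L(\mathcal S)|\,\varepsilon.$$
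Since $\mathcal S$ does not depend on $\varepsilon$, we get $Bel_{\mathcal S}(E)\le\underline P(E)$.

Conversely, suppose that $\mathcal S$ contains the cuts of (1). Take $P\ge Bel_{\mathcal S}$ as in (F1). Then $P(C_j)\ge\underline P(C_j)\ge1-\alpha_j$, so
$$Bel_{\mathcal S}(E)=P(E)\ge\int\varphi\,dP\ge\underline P(E)-\varepsilon.$$
Thus $Bel_{\mathcal S}$ converges pointwise to $\underline P$, from below, as $\mathcal S$ increases. Each $k$-monotonicity inequality involves finitely many events and passes to the limit.

Now let $|X|=n$. Taking all cuts for $\mathcal S$ gives $\underline P=Bel_{\mathcal S}$. There are at most $m(n-1)$ cuts other than $\emptyset$ and $X$. Suppose there were more than $m(n-1)+1$ focal sets. Then some non-zero signed mass $\nu$ on them would have total zero, and total zero on the subsets of each cut. After scaling $\nu$, both $\mu+\nu$ and $\mu-\nu$ are mass assignments. Their belief functions equal $\underline P$ on all cuts, so by (F1) they dominate $\underline P$ everywhere. Their average is $\underline P$, so both equal $\underline P$. This forces $\nu=0$, a contradiction. □

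*Proof of proposition 6.* Every Borel probability extends to a finitely additive probability on all subsets, so $\underline P\le\underline P^\sigma$ on Borel sets.

Conversely, let $P\in\mathcal P$. Apply the Riesz theorem to integration against $P$ of compactly supported continuous functions. It gives a Borel measure $P'$ with $P'\le P$ on open sets and $P'\ge P$ on compact sets. For $\alpha>0$, the set $\{\pi_1\ge\alpha\}$ is compact and has $P$-probability at least $1-\alpha$. So $P'$ has mass one, and therefore $P'\ge P$ on closed sets. For $\alpha<\beta\le1$,
$$P'(\pi_i>\alpha)\ge P(\pi_i\ge\beta)\ge1-\beta.$$
Letting $\beta$ decrease to $\alpha$ shows that $P'$ satisfies the constraints. Hence the two envelopes agree on open sets.

It remains to show that, for each envelope, $k$-monotonicity on open sets implies $k$-monotonicity.

For $\underline P$, the function $\varphi$ in (1) is lower semicontinuous. So $\{\varphi>0\}$ is an open subset of $E$, and its indicator dominates $\varphi$. This gives $\underline P(E)=\underline P(\operatorname{int}E)$. The claim follows because interiors commute with finite intersections, and the interior of a union contains the union of the interiors.

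For $\underline P^\sigma$, let $E_1,\dots,E_k$ be Borel sets. For their union and for each of their intersections, choose a Borel probability of the family attaining $\underline P^\sigma$ within $\varepsilon$. By outer regularity, there are open sets $D_j\supseteq E_j$ such that $D_j\setminus E_j$ has measure at most $\varepsilon$ under each of these finitely many probabilities. Replacing the $E_j$ by the $D_j$ changes each term of the $k$-monotonicity inequality by at most $(k+1)\varepsilon$. Letting $\varepsilon\to0$ ends the proof. □
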